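# Convergence of QMIX Value Factorization in Identical-Interest Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** QMIX represents the Q-function of a team as a state-dependent monotone mixture of individual utilities. This class is nonconvex and is not closed under the Bellman operator, and whether Q-learning over it converges has remained open. We settle the question in the regression model commonly used to study value factorization. With any constant step size, the iteration can fail to converge, and the usual QMIX operator can have no fixed point. With vanishing step sizes, the iterates converge almost surely in every finite identical-interest stochastic game, from every initialization, under any fixed data distribution of full support or under on-policy Boltzmann sampling. Realizability is not required, and the utilities may come from an arbitrary function class. The limiting values are the exact values of a strategy that is at least as good as the data-generating one. For exact regression, we also prove local optimality of the limit and a convergence rate.

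## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) must cope with a joint action set that grows exponentially with the size of the team. *Value factorization* addresses this by learning one utility per agent and combining the utilities into a joint Q-function. VDN adds them (Sunehag et al., 2018). QMIX passes them through a monotone mixer that depends on the state (Rashid et al., 2018), and it has become a standard method in the field.

A general game has no such factorization. These methods therefore bootstrap, usually off-policy, from a misspecified function class. The additive class can then diverge to infinity (Wang et al., 2021). For the monotone class, the projected Bellman operator is known not to be a contraction (Rashid et al., 2020), which leaves the behavior of its iterates undetermined.

### 1.1 Contributions

We follow Rashid et al. (2020) and Wang et al. (2021) in modeling training as a sequence of least-squares problems. As in the former, the mixer at each state may be any monotone function. We ask:

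> *Does Q-learning with monotonic factorization converge when the game has no monotonic structure?*

The answer depends on the step size, which we introduce through a proximal term.

*Failure with constant steps:* For every positive discount factor and every constant step size, the iteration fails to converge in some two-agent, two-state game. Without damping, there may be no fixed point.

*Global convergence with vanishing steps:* Under the Robbins–Monro conditions, the last iterate converges almost surely in every game. The result allows batches of one sample, target networks, and utilities that share parameters or see only part of the state. Only the mixer must be fitted optimally, which is a convex problem. For arbitrary exploration with a growing replay buffer, we prove a time-averaged version.

*Characterization of the limit:* The limiting values are attained by an explicit strategy that weakly improves on the data. With exact regression, the limit locally minimizes its own regression loss and is approached at the tabular rate, up to a constant.

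### 1.2 Related Work

Mahajan et al. (2019) and Rashid et al. (2020) showed that monotonic factorization can select suboptimal actions. The latter recover optimality by reweighting the loss and bootstrapping from an additional unrestricted critic. Wang et al. (2021) proved local guarantees for additive factorization with on-policy data, and global convergence for a factorization that can represent every joint Q-function. Dou et al. (2022) derived error bounds for additive networks. More recent work studies suboptimal stable points (Tao et al., 2026) and the local stability of zero-loss solutions (*Beyond Monotonicity*, 2025). To our knowledge, no earlier result gives global convergence for the misspecified monotone class.

In single-agent learning, fitted value iteration converges when the regression is a fixed averager (Gordon, 1995). The guarantee is lost when the averaging structure is refitted at each iteration (Ernst et al., 2005), as happens in QMIX. Van der Laan and Kallus (2025a) use calibration to correct value predictions. They also obtain local contraction of soft fitted Q-iteration through occupancy reweighting (2025b).

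Our proof bounds the negative part of the value increments by a discounted copy of itself. This *quasi-monotonicity* technique was developed for best-response-type learning by Baudin and Laraki (2022), Sayin et al. (2022), and Donmez et al. (2026). There, the required one-sided inequality comes from the agents' best responses. Here, we derive it from the optimality of the mixer. The passage from limiting trajectories to iterates follows the Lyapunov method of Benaïm et al. (2005) and Davis et al. (2020), and we give it in full.

Sections 2 and 3 define the model and the dynamics. Section 4 states the results, Section 5 proves the positive ones, and Section 6 constructs the counterexample. Section 7 discusses limitations.

**Notations.** A *table* is an element of $\mathbb R^{\mathcal S\times\mathcal A}$. Products of tables, and scalar functions of a table, are taken entrywise. For a positive table $\mu$, let $\langle f,g\rangle_\mu=\sum_{s,a}\mu fg$, with norm $\|\cdot\|_\mu$. Let $\Pi^\mu_K$ be the nearest-point map onto $K$ in this norm. A *level set* of $Q$ at $s$ is a nonempty set of the form $\{a:Q(s,a)=z\}$.

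## 2 Stochastic Games and Monotonic Factorization

An identical-interest stochastic game has $n$ agents, a finite state set $\mathcal S$, a finite joint action set $\mathcal A=\prod_i\mathcal A^i$, transitions $p$, and a discount factor $\gamma\in[0,1)$. The common reward lies in $[-1,1]$ and has mean $r(s,a)$. We write $V^\pi$ for the value of a stationary joint strategy $\pi$, and $V^{\rm opt},Q^{\rm opt}$ for the optimal values. For a table $Q$, define

$$v_Q(s)=\max_aQ(s,a),\qquad TQ(s,a)=r(s,a)+\gamma\sum_{s'}p(s'\mid s,a)v_Q(s'),\qquad \delta(Q)=TQ-Q.\tag{1}$$

**Definition 1 (Monotonic Factorization).** *Let $\mathcal U$ be any nonempty set of utility profiles $q=(q^i:\mathcal S\times\mathcal A^i\to\mathbb R)_{i\le n}$. For $q\in\mathcal U$, let $K_q$ consist of the tables*

$$Q(s,a)=g_s\big(q^1(s,a^1),\dots,q^n(s,a^n)\big),\tag{2}$$

*where each mixer $g_s$ is nondecreasing in every argument. The QMIX class is $\mathcal F=\bigcup_{q\in\mathcal U}K_q$. It is* unrestricted *if $\mathcal U$ contains all profiles.*

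Equivalently, $f\in K_q$ if and only if $f(s,a)\ge f(s,b)$ whenever $q^i(s,a^i)\ge q^i(s,b^i)$ for all $i$. Hence $\mathcal F$ is a finite union of polyhedral cones, and it is closed.

We also need the tables that respect the action rankings of a given table $Q$:

$$C(Q)=\big\{f:\ Q(s,a^i,\cdot)\ge Q(s,b^i,\cdot)\ \Rightarrow\ f(s,a^i,\cdot)\ge f(s,b^i,\cdot)\ \text{ for all }s,i,a^i,b^i\big\}.$$

Both inequalities are pointwise in the other agents' actions. This set has four properties.

- **(C1)** $C(Q)$ is a polyhedral cone that contains $Q$ and is a product over states. Only finitely many such cones exist.
- **(C2)** If $Q\in K_q$, then $C(Q)\subseteq K_q$. This follows by changing one agent's action at a time.
- **(C3)** For any $h:\mathbb R\to\mathbb R$, adding $t\,h(Q(s,\cdot))$ to $Q$ at one state gives a table in $C(Q)$ when $|t|$ is small. Indeed, $z\mapsto z+th(z)$ is then increasing on the finitely many values of $Q$.
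- **(C4)** For fixed $f$, the set $\{Q:f\in C(Q)\}$ is open. It requires only that finitely many closed conditions on $Q$ fail.

## 3 Proximal QMIX Learning Dynamics

At stage $k$, the learner holds $Q_k\in\mathcal F$ and target values $\bar v_k$. It receives a probability measure $\nu_k$ on transitions $(s,a,\hat r,s')$, typically the empirical measure of a batch. For a step size $\alpha_k>0$ and a positive table $w_k$, its objective is

$$J_k(Q)=\int\big(Q(s,a)-\hat r-\gamma\bar v_k(s')\big)^2\,d\nu_k+\frac1{\alpha_k}\|Q-Q_k\|_{w_k}^2.\tag{3}$$

Minimizing $J_k$ over $\mathcal F$ is a nonconvex problem. We require only that

$$J_k(Q_{k+1})\le J_k(Q_k)\qquad\text{and}\qquad Q_{k+1}\text{ minimizes }J_k\text{ over }C(Q_{k+1}).\tag{4}$$

> **Algorithm 1: Proximal QMIX**
>
> Choose $Q_0\in\mathcal F$ and a target period $m\ge1$. For $k=0,1,\dots$:
> 1. Set $\bar v_k=v_{Q_{m\lfloor k/m\rfloor}}$.
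> 2. Receive the batch $\nu_k$.
> 3. Choose any $Q_{k+1}\in\mathcal F$ satisfying (4).

By (C2), a global minimizer satisfies (4). So does the following procedure. Propose utilities $q$ by any method and minimize $J_k$ over $K_q$, which is a convex quadratic program. If the result is worse than $Q_k$, keep the old utilities and refit their mixer instead.

Suppose that $m=1$, that $\nu_k$ is the exact law of a transition with $(s,a)\sim\mu$, and that $w_k=\mu$. Completing the square shows that global minimization gives

$$Q_{k+1}\in\Pi^\mu_{\mathcal F}\big((1-\beta_k)Q_k+\beta_kTQ_k\big),\qquad \beta_k=\frac{\alpha_k}{1+\alpha_k}.\tag{5}$$

The undamped case $\beta_k=1$, with uniform $\mu$ and unrestricted $\mathcal F$, is the QMIX operator of Rashid et al. (2020).

Small steps do not freeze the agents' rankings. The cones $K_q$ meet along faces, so the iterates can pass between them at any step size. The main task is to exclude cycles through different cones.

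## 4 Main Results

We first describe the possible limits, and then the conditions on steps and data.

### 4.1 Fixed-Point Formulation

**Definition 2 (Mixer Fixed Point).** *A table $Q\in\mathcal F$ is a mixer fixed point for a positive table $\mu$ if $Q=\Pi^\mu_{C(Q)}TQ$.*

Since $C(Q)$ is a convex cone, this is equivalent to

$$\langle Q,\delta(Q)\rangle_\mu=0\qquad\text{and}\qquad\langle f,\delta(Q)\rangle_\mu\le0\quad\forall f\in C(Q).\tag{6}$$

By (C1), the definition depends on $\mu$ only through the data strategy $\mu(a\mid s)\propto\mu(s,a)$, whose value we denote by $V^\mu$. Applying (C3) with $h$ an indicator shows that a mixer fixed point is *calibrated*:

$$\sum_{a\in B}\mu(s,a)\,\delta(Q)(s,a)=0\quad\text{for every level set $B$ of $Q$ at every state }s.\tag{7}$$

**Proposition 1.** *Let $Q$ be a mixer fixed point for $\mu$. Let $\pi(\cdot\mid s)$ be $\mu(\cdot\mid s)$ conditioned on the maximizers of $Q(s,\cdot)$. Then*

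$$V^\mu\le v_Q=V^\pi\le V^{\rm opt}.$$

*If the maximizer is unique at every state, then $\pi$ is the decentralized greedy strategy. If, in addition, each agent has two actions, then $\pi$ is a Nash equilibrium.*

*Proof.* On the set of maximizers, (7) reads $v_Q(s)=\sum_a\pi(a\mid s)TQ(s,a)$. This is the Bellman equation of $\pi$, so $v_Q=V^\pi\le V^{\rm opt}$. Summing (7) over all level sets gives

$$\sum_a\mu(a\mid s)TQ(s,a)=\sum_a\mu(a\mid s)Q(s,a)\le v_Q(s).$$

Iterating the Bellman operator of the data strategy yields $V^\mu\le v_Q$. By (2), any profile of individually greedy actions maximizes $Q(s,\cdot)$, which gives the second claim.

For the last claim, let $a_*$ be the maximizer at $s$, and let $b$ differ from it in one coordinate. No agent's other action dominates its component of $a_*$ in $Q(s,\cdot)$. Hence the indicator of $\{(s,a_*),(s,b)\}$ belongs to $C(Q)$. Since $\delta(Q)(s,a_*)=0$ by (7), condition (6) gives $TQ(s,b)\le Q(s,b)<V^\pi(s)$. As $TQ$ is the Q-function of $\pi$, no unilateral one-stage deviation is profitable. Each agent's strategy is therefore optimal against the others. $\square$

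### 4.2 Step Sizes and Data

Let $\mathcal G_k$ be the history before batch $k$ is drawn, including $Q_k$ and $w_k$.

**Assumption 1 (Step Sizes).** *The steps are deterministic, $\sum_k\alpha_k=\infty$, and $\sum_k\alpha_k^2<\infty$.*

**Assumption 2 (Sampling).** *Under $\mathrm E[\nu_k\mid\mathcal G_k]$, the pair $(s,a)$ has law $\mu_k$. Given $(s,a)$, the reward has mean $r_k(s,a)$ and the next state has law $p_k(\cdot\mid s,a)$. Almost surely, $r_k\to r$ and $p_k\to p$.*

Fresh samples have $r_k=r$ and $p_k=p$. For a fixed finite dataset, the assumption holds for the empirical game.

**Assumption 3 (Data Distribution).** *One of the following holds almost surely.*

- *(a) Stationary data: $\mu_k\to\mu$ and $w_k\to w$, where both limits are positive.*
- *(b) On-policy Boltzmann data: for constants $\tau,\underline d>0$ and state distributions $d_k\ge\underline d$,*
$$w_k(s,a)=\mu_k(s,a)=d_k(s)\frac{e^{Q_k(s,a)/\tau}}{\sum_be^{Q_k(s,b)/\tau}}.$$
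- *(c) Slowly changing data: $w_k=w$ is fixed, $\liminf_k\min_{s,a}\mu_k(s,a)>0$, and $\|\mu_{k+1}-\mu_k\|_\infty=o(\alpha_k)$.*

Case (c) covers a replay buffer that gains one transition per stage and discards none, with $\alpha_k=(k+1)^{-\rho}$ and $\frac12<\rho<1$. The exploration rule is arbitrary, provided each pair $(s,a)$ is visited with positive lower frequency. Independent $\epsilon$-greedy play with fixed $\epsilon>0$ in a communicating game is an example.

### 4.3 Convergence Results

**Theorem 1 (Constant Steps).** *For every $\gamma\in(0,1)$ and $\beta\in(0,1]$, there is a two-agent, two-state game with the following property. For uniform $\mu$ and unrestricted $\mathcal F$, no sequence satisfying (5) with $\beta_k\equiv\beta$ and $Q_0=0$ converges. For $\beta=1$, the operator has no fixed point.*

Letting the steps vanish removes this failure in every game.

**Theorem 2 (Vanishing Steps).** *Suppose that Assumptions 1, 2, and either 3(a) or 3(b) hold. For every game, utility class, and initialization, the iterates of Algorithm 1 converge almost surely to a mixer fixed point $Q_*$. The associated data strategy is that of $\mu$ in case (a), and the Boltzmann strategy of $Q_*$ in case (b).*

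With exact regression, the limit is also locally optimal with respect to changes in the utilities.

**Theorem 3 (Exact Regression).** *Consider (5) with $Q_0\in\mathcal F$, a positive distribution $\mu$, and $\alpha_k=(k+1)^{-\rho}$, where $\frac12<\rho<1$. The iterates converge to a table $Q_*$ that locally minimizes $f\mapsto\|f-TQ_*\|_\mu$ over $\mathcal F$, and*

$$\|Q_k-Q_*\|_\infty=O\Big(\exp\Big(-(1-\gamma)\sum_{l<k}\beta_l\Big)\Big).$$

*The implied constant may depend on the trajectory. If $\mathcal F$ is unrestricted, each $\mu(\cdot\mid s)$ is a product distribution, and $TQ_*\in\mathcal F$, then $Q_*=Q^{\rm opt}$.*

In particular, with such data, damping does not prevent optimality when the unrestricted class is closed under $T$.

When the data distribution does not settle, the iterates track its fixed points on average. Let $\mathcal E$ be the set of pairs $(Q,\mu)$ in which $\mu$ is a positive distribution and $Q$ is a mixer fixed point for $\mu$.

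**Theorem 4 (Replay).** *Under Assumptions 1, 2, and 3(c), almost surely*

$$\lim_{K\to\infty}\frac{\sum_{k<K}\alpha_k\,\mathrm{dist}\big((Q_k,\mu_k),\mathcal E\big)}{\sum_{k<K}\alpha_k}=0.$$

The mechanism is as follows. View the entries of $Q(s,\cdot)$ as particles on a line. An optimal mixer makes tied particles move with their average velocity, as in sticky particle systems (Brenier and Grenier, 1998), except that clusters may also split. A cluster that catches up with the top one is moving at least as fast. When the top cluster splits, its fastest part stays on top. Neither event slows the maximum, and the Bellman targets depend only on the maxima. The proof makes this precise without enumerating the events, which may accumulate.

## 5 Convergence Analysis

Let $D_k=Q_{k+1}-Q_k$ and $R_k=w_kD_k-\alpha_kG_k$, where

$$G_k(s,a)=\int\mathbb I\{(\tilde s,\tilde a)=(s,a)\}\big(\hat r+\gamma\bar v_k(s')-Q_{k+1}(s,a)\big)\,d\nu_k(\tilde s,\tilde a,\hat r,s').$$

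The gradient of $J_k$ at $Q_{k+1}$ is $2R_k/\alpha_k$. By (4), (C1), and (C3), every state $s$ satisfies

$$\sum_ah(Q_{k+1}(s,a))R_k(s,a)=0\quad\forall h,\qquad\quad\sum_af(s,a)R_k(s,a)\ge0\quad\forall f\in C(Q_{k+1}).\tag{8}$$

Take $h$ to be an indicator. Then each entry of $Q_{k+1}$ is a convex combination of entries of $Q_k$ and sampled targets $\hat r+\gamma\bar v_k(s')$. By induction, all entries and targets are bounded in absolute value by $M=\max\{\|Q_0\|_\infty,1/(1-\gamma)\}$.

The first condition in (4) now gives $\|D_k\|_{w_k}^2\le4M\alpha_k\|D_k\|_\infty$. The weights $w_k$ are bounded away from zero in each case of Assumption 3. Thus, for an almost surely finite $L$,

$$\|Q_k\|_\infty\le M,\qquad\|D_k\|_\infty\le L\alpha_k.\tag{9}$$

### 5.1 Limiting Dynamics

We treat the three data regimes together. In cases (a) and (c), set $\varphi\equiv1$. In case (b), set $\varphi(z)=e^{z/\tau}$ and $w=\mu\equiv1$, and divide $w_k,\mu_k,G_k,R_k$ at state $s$ by $d_k(s)/\sum_be^{Q_k(s,b)/\tau}$. This factor is $\mathcal G_k$-measurable and lies between positive constants. The division preserves (8).

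Let $\hat G_k$ be $G_k$ with $Q_k$ in place of $Q_{k+1}$, and put $\xi_k=\hat G_k-\mathrm E[\hat G_k\mid\mathcal G_k]$. These martingale differences are uniformly bounded, so $\sum_k\alpha_k\xi_k$ converges almost surely. From now on, fix a sample path on which this convergence and the assumptions hold. By (9), $\bar v_k-v_{Q_k}\to0$. Assumption 2 then gives

$$G_k=\mu_k\delta(Q_k)+\xi_k+o(1).$$

Let $t_k=\sum_{l<k}\alpha_l$, and let $\hat Q$ interpolate linearly between the values $\hat Q(t_k)=Q_k$. By (9), $\hat Q$ is bounded and Lipschitz. By the Arzelà–Ascoli theorem, every sequence $\sigma_j\to\infty$ has a subsequence along which $\hat Q(\sigma_j+\cdot)$ converges locally uniformly to a bounded Lipschitz path $x$ defined on all of $\mathbb R$. Since $\mathcal F$ is closed and $D_k\to0$, this path lies in $\mathcal F$.

In case (c), $\mu_k$ varies by $o(1)$ over any time window of bounded length. After a further extraction, it converges on such windows around $\sigma_j$ to a constant positive distribution $\mu$. In all cases we call $(x,\mu)$ a *limit trajectory*. Uniformly on these windows,

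$$R_k=\varphi(Q_k)\big(wD_k-\alpha_k\mu\,\delta(Q_k)\big)-\alpha_k\xi_k+o(\alpha_k).\tag{10}$$

**Proposition 2.** *For a limit trajectory, let $u=\varphi(x)\,(w\dot x-\mu\,\delta(x))$. At almost every time, for every state $s$,*

$$\sum_ah(x(s,a))u(s,a)=0\quad\forall h,\qquad\quad\sum_af(s,a)u(s,a)\ge0\quad\forall f\in C(x).\tag{11}$$

*Proof.* For a polynomial $h$ and a compact interval $I$, we claim that entrywise

$$\sum_{k:\,t_k\in\sigma_j+I}h(Q_{k+1})R_k\ \longrightarrow\ \int_Ih(x)\,u\,dt.\tag{12}$$

Substitute (10), and let $H$ be an antiderivative of $h\varphi$. Then

$$h(Q_{k+1})\varphi(Q_k)D_k=H(Q_{k+1})-H(Q_k)+O(\alpha_k^2),$$

so these terms telescope and converge to $\int_Ih(x)\varphi(x)\dot x\,dt$. The terms containing $\delta(Q_k)$ form a Riemann sum. The sequence $h(Q_{k+1})$ has uniformly bounded size and variation on the windows, while the tail sums of $\alpha_k\xi_k$ tend to zero. Summation by parts therefore eliminates the noise, which proves (12).

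Combine (12) with the equality in (8). For each monomial $h$, the first expression in (11) has zero integral over every interval. Outside a single null set, it thus vanishes for all polynomials. Any function agrees with a polynomial on the finitely many values of $x(t)$, so it vanishes for all $h$.

Next fix $f$. By (C4), the set of times at which $f\in C(x(t))$ is open. Let $I$ be a compact interval in this set. For large $j$, uniform convergence and (C4) give $f\in C(Q_{k+1})$ whenever $t_k\in\sigma_j+I$. Then (8) and (12) with $h\equiv1$ give $\int_I\sum_af(s,a)u(s,a)\,dt\ge0$. The integrand is therefore nonnegative almost everywhere on the open set. Applying this to the finitely many generators of the finitely many cones in (C1) completes the proof. $\square$

A Lipschitz function has derivative zero almost everywhere on its zero set. Hence, at almost every time, $\dot x(s,\cdot)$ is constant on each level set $B$ of $x$ at $s$. Since $\varphi(x)$ is also constant there, (11) gives

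$$\dot x(s,a)=\frac{\sum_{b\in B}\mu(s,b)\,\delta(x)(s,b)}{\sum_{b\in B}w(s,b)}\qquad\text{for }a\in B.\tag{13}$$

### 5.2 Monotonicity of the Values

Define the locally Lipschitz function

$$\Phi_\mu(Q)=2M\|\mu\|_1\sum_sv_Q(s)-\tfrac12\|\delta(Q)\|_\mu^2.$$

**Proposition 3.** *Along every limit trajectory, $v_{x(t)}(s)$ is nondecreasing in $t$ for each $s$, and*

$$\frac d{dt}\Phi_\mu(x(t))\ge\|\dot x(t)\|_w^2\quad\text{for almost every }t.\tag{14}$$

*Proof.* Write $v=v_x$, $\lambda=\mu/w$, and $F=\lambda\,\delta(x)$. Both $v$ and $F$ are bounded and Lipschitz in time. For an auxiliary parameter $\theta>0$, define

$$\pi^\theta_t(a\mid s)\propto w(s,a)\,e^{x(t)(s,a)/\theta},\qquad Y^\theta_t(s)=\sum_a\pi^\theta_t(a\mid s)F_t(s,a).$$

The function $Y^\theta(s)$ is Lipschitz in time, and almost everywhere

$$\dot Y^\theta(s)=\frac1\theta\,\mathrm{Cov}_{\pi^\theta(\cdot\mid s)}(\dot x,F)+\sum_a\pi^\theta(a\mid s)\dot F(s,a).$$

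On each level set, $\pi^\theta$ is proportional to $w$. Thus (13) says that $\dot x(s,\cdot)$ is the conditional expectation of $F(s,\cdot)$ given $x(s,\cdot)$ under $\pi^\theta(\cdot\mid s)$. The covariance therefore equals $\mathrm{Var}_{\pi^\theta(\cdot\mid s)}(\dot x)$, which is nonnegative.

As $\theta\downarrow0$, at every time, $\pi^\theta$ converges to the distribution $\pi^0$ proportional to $w$ on the maximizers of $x(s,\cdot)$. Let $Y_t(s)=\sum_a\pi^0_t(a\mid s)F_t(s,a)$. Dropping the variance, integrating, and using dominated convergence, we obtain

$$Y_{t_2}(s)-Y_{t_1}(s)\ge\int_{t_1}^{t_2}\sum_a\pi^0_t(a\mid s)\dot F_t(s,a)\,dt\qquad\text{for all }t_1\le t_2.$$

At almost every time, each maximizer $a$ satisfies $\dot v(s)=\dot x(s,a)=Y(s)$. The first equality holds because $v(s)-x(s,a)$ is Lipschitz and vanishes at that time. The second is (13). For such $a$,

$$\dot F(s,a)=\lambda(s,a)\Big(\gamma\sum_{s'}p(s'\mid s,a)Y(s')-Y(s)\Big).$$

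Let $\underline Y=\inf_{t\in\mathbb R,\,s}Y_t(s)$, which is finite. Fix $s$ and put $c_t=\sum_a\pi^0_t(a\mid s)\lambda(s,a)\ge\min\lambda>0$. Then

$$Y_{t_2}(s)-Y_{t_1}(s)\ge\int_{t_1}^{t_2}c_t\big(\gamma\underline Y-Y_t(s)\big)\,dt.\tag{15}$$

Fix $t_2$. For $t\le t_2$, define

$$Z_t=Y_{t_2}(s)-\int_t^{t_2}c_{t'}\big(\gamma\underline Y-Y_{t'}(s)\big)\,dt'.$$

By (15), $Z_t\ge Y_t(s)\ge\underline Y$, and hence $\dot Z_t\ge c_t(\gamma\underline Y-Z_t)$ almost everywhere. An integrating factor gives

$$Y_{t_2}(s)-\gamma\underline Y\ \ge\ e^{-\int_t^{t_2}c}\,(Z_t-\gamma\underline Y)\ \ge\ e^{-\int_t^{t_2}c}\,(1-\gamma)\underline Y.$$

The trajectory is defined on all of $\mathbb R$, so we may let $t\to-\infty$. This yields $Y_{t_2}(s)\ge\gamma\underline Y$. Taking the infimum gives $\underline Y\ge\gamma\underline Y$, so $\underline Y\ge0$. Thus $\dot v\ge0$ almost everywhere.

Finally, (13) implies $\langle\delta(x),\dot x\rangle_\mu=\|\dot x\|_w^2$. Using $\|\delta(x)\|_\infty\le2M$ and $\dot v\ge0$,

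$$-\frac d{dt}\frac12\|\delta(x)\|_\mu^2=\|\dot x\|_w^2-\gamma\sum_{s,a,s'}\mu(s,a)\,\delta(x)(s,a)\,p(s'\mid s,a)\,\dot v(s')\ \ge\ \|\dot x\|_w^2-2M\|\mu\|_1\sum_s\dot v(s).$$

This is (14). $\square$

### 5.3 Limit Characterization: Proof of Theorem 2

In cases (a) and (b), all limit trajectories have the same $\mu$. Let $\mathcal R$ be the set of tables $Q$ that are mixer fixed points for the weights $\varphi(Q)\mu$. If a limit trajectory is constant on an interval, then (11) reduces to (6), so its value there belongs to $\mathcal R$.

The set $\mathcal R$ is finite. Each $Q\in\mathcal R$ satisfies (7) with weights $\mu$, because $\varphi(Q)$ is constant on level sets. As in Proposition 1, its sets of maximizers determine $v_Q$, and hence $TQ$. Its level sets then determine $Q$ through (7). There are only finitely many choices of these sets.

We claim that $\psi(t)=\Phi_\mu(\hat Q(t))$ converges. Otherwise, choose

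$$\liminf\psi<l_1<l_2<\limsup\psi\qquad\text{with }l_2\notin\Phi_\mu(\mathcal R).$$

There are intervals $[\sigma_j,\sigma_j']$, with $\sigma_j\to\infty$, on which $\psi$ passes from $l_2$ to $l_1$ without exceeding $l_2$. Since $\psi$ is Lipschitz, their lengths are at least some $\ell>0$. A limit trajectory along $\sigma_j$ satisfies $\Phi_\mu(x(0))=l_2$ and $\Phi_\mu(x(\ell))\le l_2$. By (14), it is constant on $[0,\ell]$. Hence $x(0)\in\mathcal R$, contradicting the choice of $l_2$.

Consequently, $\Phi_\mu$ is constant along every limit trajectory. By (14), every limit trajectory is constant, so all accumulation points of $Q_k$ lie in $\mathcal R$. A bounded sequence with vanishing increments and finitely many accumulation points converges. $\square$

### 5.4 Rate Characterization: Proof of Theorem 3

In this subsection, unmarked norms, inner products, and projections use $\mu$. We need the standard fact that projection onto an isotonic cone $K=K_q$ is nonexpansive in the maximum norm.

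To verify it, let $z\le z'$ have projections $f,f'$, and let $e=(f-f')^+$. Both $f-e=\min(f,f')$ and $f'+e=\max(f,f')$ lie in $K$. Adding the two projection inequalities gives $\langle z'-z+f-f',e\rangle\le0$, so $e=0$. The projection thus preserves order. It also commutes with adding constants, which gives the claim.

**Good and bad steps.** Theorem 2 gives $Q_k\to Q_*$. Put $\Delta_k=\|Q_k-Q_*\|_\infty$, $\delta_*=\delta(Q_*)$, and $z_k=Q_k+\beta_k\delta(Q_k)$. Among the finitely many cones forming $\mathcal F$, choose one, $K_k$, that contains $Q_{k+1}$. Then $Q_{k+1}=\Pi_{K_k}z_k$, and $Q_*\in K_k$ for all large $k$.

Call a cone $K$ containing $Q_*$ *good* if $\langle\delta_*,f-Q_*\rangle\le0$ for all $f\in K$, and *bad* otherwise. Give step $k$ the label of $K_k$. In a good step, $Q_*=\Pi_{K_k}(Q_*+\beta_k\delta_*)$, so nonexpansiveness gives

$$\Delta_{k+1}\le\big(1-(1-\gamma)\beta_k\big)\Delta_k.\tag{16}$$

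For each bad cone, fix an element $f$ with $\langle\delta_*,f-Q_*\rangle>0$. In a bad step, the projection inequality gives

$$\langle D_k,f-Q_{k+1}\rangle\ge\beta_k\langle\delta(Q_k),f-Q_{k+1}\rangle.$$

Hence there is $c>0$ such that $\|D_k\|\ge c\beta_k$ in all sufficiently late bad steps. In every step, (9) gives $\Delta_{k+1}\le\Delta_k+2L\beta_k$.

**Only finitely many steps are bad.** Let $\Lambda_k=\|Q_k-TQ_*\|^2-\|\delta_*\|^2$, so that $|\Lambda_k|=O(\Delta_k)$. Since $Q_k\in\mathcal F$, we have $\|Q_{k+1}-z_k\|\le\|Q_k-z_k\|$, that is, $\|D_k\|^2\le2\beta_k\langle D_k,\delta(Q_k)\rangle$. For $\beta_k\le\frac14$, it follows that

$$\Lambda_{k+1}-\Lambda_k\le\Big(1-\frac1{\beta_k}\Big)\|D_k\|^2+2\|D_k\|\Delta_k\le-\frac{\|D_k\|^2}{2\beta_k}+4\beta_k\Delta_k^2.$$

Set $E_k=\Delta_k+\kappa\Lambda_k$ with $\kappa=4(L+1)/c^2$. Since $\Delta_k\to0$, for large $k$ we get

$$E_{k+1}-E_k\le\begin{cases}-\frac12(1-\gamma)\beta_k\Delta_k&\text{in a good step},\\-\beta_k&\text{in a bad step}.\end{cases}$$

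Thus $E_k$ is eventually nonincreasing. It tends to zero, so it is eventually nonnegative. Since $E_k=O(\Delta_k)$, both cases give $E_{k+1}\le(1-c'\beta_k)E_k$ for some $c'>0$. As $\sum_{l<k}\beta_l$ grows like $k^{1-\rho}$, we obtain $E_k=o(\beta_k)$.

A late bad step would require $E_k\ge\beta_k$. Hence all late steps are good, and (16) gives the stated rate. In particular, $\Delta_k=o(\beta_k)$.

**Local optimality.** Suppose that a bad cone exists, with associated element $f$. Choose $t\in(0,1)$ such that $\|\delta_*-t(f-Q_*)\|<\|\delta_*\|$. The table $Q_*+\beta_kt(f-Q_*)$ lies in that cone, at distance $\beta_k\|\delta_*-t(f-Q_*)\|+o(\beta_k)$ from $z_k$. However, $\|Q_{k+1}-z_k\|=\beta_k\|\delta_*\|+o(\beta_k)$, which contradicts (5) for large $k$.

Every cone containing $Q_*$ is therefore good, so $Q_*$ is the projection of $TQ_*$ onto each of them. The remaining cones are at positive distance from $Q_*$. This proves local optimality.

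**Global optimality.** Assume the additional conditions of the theorem, and fix $s$. Choose total orders on the sets $\mathcal A^i$ under which $y=TQ_*(s,\cdot)$ is monotone. Among the total orders under which $Q_*(s,\cdot)$ is monotone, choose ones with the fewest inversions relative to these.

If an inversion remains, some action $a^i$ is ranked directly above an action $b^i$ that is ranked higher for $y$. Thus $y(a^i,\cdot)\le y(b^i,\cdot)$. Replace the two corresponding slices of $Q_*$ by their average under agent $i$'s marginal weights. This preserves monotonicity. Because $\mu(\cdot\mid s)$ is a product distribution, it strictly reduces the distance to $y$ unless the slices were equal.

The cone is good, so the slices must be equal. We can then swap $a^i$ and $b^i$ and remove an inversion, a contradiction. Hence $TQ_*$ and $Q_*$ lie in a common good cone. It follows that $Q_*=TQ_*$, so $Q_*=Q^{\rm opt}$. $\square$

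### 5.5 Slowly Changing Data: Proof of Theorem 4

All limit trajectories take values in a compact set $\mathcal K$ of pairs $(Q,\mu)$, with $Q\in\mathcal F$ and $\mu$ bounded away from zero. Fix $\eta>0$. We claim that there is $c_\eta>0$ such that, whenever (11) holds at a point of $\mathcal K$ at distance at least $\eta$ from $\mathcal E$, the velocity satisfies $\|\dot x\|_w\ge c_\eta$.

Otherwise, take a sequence of such points that converges to some $(Q,\mu)$ and whose velocities tend to zero. The equality in (11) with $h(z)=z$ passes to the limit. By (C4), so does the inequality for each $f\in C(Q)$. This gives (6), so $(Q,\mu)\in\mathcal E$, a contradiction.

By (14), a limit trajectory spends total time at most $W_\eta=2\max_{\mathcal K}|\Phi|/c_\eta^2$ at distance at least $\eta$ from $\mathcal E$. Let $d(t)=\mathrm{dist}((Q_k,\mu_k),\mathcal E)$ for $t\in[t_k,t_{k+1})$, and let $\bar d<\infty$ bound this function. Every sequence of late windows has a subsequence converging to a limit trajectory. Therefore, for each $W>0$,

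$$\limsup_{\sigma\to\infty}\frac1W\int_\sigma^{\sigma+W}d(t)\,dt\le\eta+\frac{\bar d\,W_\eta}W.$$

Partitioning time into windows of length $W$ gives the same bound for the long-run average. Letting $W\to\infty$ and then $\eta\to0$ completes the proof. $\square$

## 6 An Illustrative Example: Proof of Theorem 1

The game has an active state $s$ and an absorbing state with zero reward. Agent 1 chooses one of two rows. Agent 2 chooses a column in $\{0,\dots,N\}$, where $N>16/(\beta\gamma)^2$. At state $s$:

- In column $0$, the two rows pay $1$ and $\frac12$, and the game is absorbed.
- In any other column, row 1 pays $3\gamma/8$ and the game is absorbed. Row 2 pays zero, and the game stays at $s$ with probability $\frac12$.

The table at the absorbing state remains zero. With $v=v_Q(s)$,

$$TQ(s,\cdot)=\begin{pmatrix}1&3\gamma/8&\cdots&3\gamma/8\\ 1/2&\gamma v/2&\cdots&\gamma v/2\end{pmatrix}.$$

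Call a matrix *structured* if its entries lie in $[0,1]$, its columns $1,\dots,N$ coincide, and each entry of column $0$ is at least each entry of the other columns. These matrices form a closed convex set. It contains $0$, and it contains $TQ(s,\cdot)$ whenever $v\in[0,1]$.

Fix an order of the two rows. The nearest matrix to a structured $z$ that respects this order is obtained by averaging the two entries of each violating column. The result is structured, so its columns are also ordered and it belongs to $\mathcal F$. Every projection of $z$ onto $\mathcal F$ therefore has this form, and all iterates are structured.

Suppose that they converge to $Q$. Then $Q$ is a projection of $z=(1-\beta)Q+\beta TQ$. Each column of $Q$ thus equals either the corresponding column of $TQ$ or its average. There are two cases.

1. *Column $0$ of $Q$ is $(1,\frac12)$.* Then $v=1$ and row 1 is ranked first, so the other columns are averaged. In each of them, the entries of $z$ differ by $\beta\gamma/8$. The squared Euclidean distance from $z$ to $Q$ is $N(\beta\gamma/8)^2/2>\frac18$. The opposite row order requires averaging only column $0$, at cost $\frac18$. Thus $Q$ is not a projection of $z$.

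2. *Column $0$ of $Q$ is $(\frac34,\frac34)$.* Then $v=\frac34$, so the other columns of $TQ$, $Q$, and $z$ have equal entries. Hence $z\in\mathcal F$, which forces $Q=z$. But the entries of $z$ in column $0$ differ by $\beta/2$.

Both cases are impossible, so the iterates do not converge.

For $\beta=1$, any fixed point vanishes at the absorbing state. By (7), its entries at $s$ are averages of entries of $TQ(s,\cdot)$, which forces $v\in[0,1]$. The same two cases apply, so no fixed point exists. $\square$

## 7 Concluding Remarks

In the regression model of QMIX, no constant step size guarantees convergence in all games, while vanishing steps do so without any structural assumption. The key property is calibration within each state, which the state-dependent mixer provides and additive factorization lacks. Taking $n=1$ gives the same conclusion for any Q-function approximator followed by a freely fitted monotone map at each state.

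The results assume that the mixer is fitted optimally at each state, so they do not cover gradient steps on a finite mixing network. The limit need not be optimal for the team. When its maximizers are tied, the strategy in Proposition 1 may require correlated play. Last-iterate convergence under independent $\epsilon$-greedy exploration, and explicit finite-sample bounds, remain open.
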